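\documentclass[11pt]{article}
\usepackage{latexsym,amsmath,amssymb,fullpage}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\opA}{\mathcal{A}}
\newcommand{\opB}{\mathcal{B}}
\newcommand{\opC}{\mathcal{C}}
\newcommand{\opE}{\mathcal{E}}
\newcommand{\opF}{\mathcal{F}}
\newcommand{\opK}{\mathcal{K}}
\newcommand{\opP}{\mathcal{P}}
\newcommand{\opQ}{\mathcal{Q}}
\newcommand{\opT}{\mathcal{T}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\lin}{\mathcal{L}}
\newcommand{\Proj}{{\rm Proj}}
\newcommand{\tw}{\tilde{w}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\ta}{\tilde{\alpha}}

\newtheorem{assm}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\noindent{\em Proof}: }{\ $\blacksquare$\par\medskip}

\title{\bf \Large A Short Proof of Observer Error Regulation for an Adaptive Controller with a Non-Coercive Lyapunov Function}
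\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive laws for infinite dimensional systems are often built from a Lyapunov operator which is not coercive. For a semilinear plant with constant unknown parameters, a bounded output operator and an observer initialized at the plant state, Paranjape, Natarajan and Ghosh showed that the output observation error is square integrable and tends to zero ``almost asymptotically'' along bounded solutions. In this paper, we derive that theorem, and its companion under Kalman-Yakubovich-Popov conditions, from a single energy inequality. When the nonlinearity is bounded along the solution, one use of the variation of constants formula gives more: the whole state observation error tends to zero in norm, and it is uniformly $O(\gamma^{-1/3})$ if the bound on the nonlinearity does not depend on the adaptation gain $\gamma$.
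\end{abstract}

\section{Introduction}
A quadratic Lyapunov function for an exponentially stable semigroup need not dominate the squared norm of the state \cite{dat70,paz72}. An upper bound on such a non-coercive function does not translate directly into a bound on the state. This is an obstacle in adaptive control, where transient guarantees are usually obtained in just that way \cite{nat14,par18}.

Paranjape, Natarajan and Ghosh \cite{png21} studied this obstacle for a dyadic adaptive controller. Their main result for a general non-coercive Lyapunov operator \cite[Theorem~3]{png21} concerns the output observation error $\ty$. It states that $\int_0^t|\ty|^2$ remains bounded while the plant state does, and that along a bounded global solution $\ty$ converges to zero {\em almost asymptotically}; i.e.,
\begin{equation}\label{eq:almost}
\lim_{k\to\infty,\;k\in\mathbb{N}}\ty(kx)=0\quad\text{for almost every }x>0.
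\end{equation}
The proof adjoins an auxiliary state, forms a second Lyapunov function, and appeals to a theorem of Lesigne \cite{les10}. A companion result \cite[Theorem~2]{png21}, motivated by \cite{cur03}, makes $\ty$ uniformly small under Kalman-Yakubovich-Popov (KYP) conditions. Its proof is separate, and uses a comparison argument and an invariant set of the projection operator. Our objective is to prove both results more simply, with the same controller and no further hypotheses.

\subsection{Contribution}
The argument is as follows. The usual Lyapunov function $V$ is nonnegative and decreases at a rate at least proportional to $\|\tw\|^2$, where $\tw$ is the state observation error. A time window over which $V$ falls only slightly must therefore contain an instant at which $\tw$ is small. If the window is short and the forcing is bounded, then $\tw$ is still small at its end. No lower bound on $V$ other than $V\geq0$ is involved.

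This removes the auxiliary state, the second Lyapunov function, the comparison argument, the invariant set and the appeal to \cite{les10}. Under the bound on the nonlinearity used in \cite{png21}, it gives ordinary convergence of $\tw$, as well as a transient bound on $\tw$ of the kind regarded as unavailable in \cite[Sec.~6.2]{png21}. For a nonlinearity which is not bounded along the solution, we obtain \eqref{eq:almost} by a one-line calculation. Throughout, as in the theorems of \cite{png21}, the unknown parameters are constant and the initial observation error is zero.

The ingredients have a history. The Lyapunov function and the computation of its derivative are standard \cite{nat14,par18,png21}. The passage from an integral bound to a pointwise bound through the semigroup property goes back to Datko and Pazy \cite{dat70,paz72}, and a related principle underlies the non-coercive Lyapunov theorems of \cite{mir19,jac20}. The closest precedent in adaptive control is the work of Hong and Hong \cite{hon94} (see also \cite{hon97}), who obtained convergence of the state error without a bound on its derivative. Our window estimate is a one-sided version of the one in Farkas and Wegner's direct proof of Barb\u{a}lat's lemma \cite[Lemma~2]{far16}. Our contribution is the resulting short proof of the theorems of \cite{png21}, together with the explicit transient bound.

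Sections~\ref{sec:prelim}--\ref{sec:design} contain two standard inequalities and describe the plant and the controller. The main proof is in Sec.~\ref{sec:obs}. Closed-loop stability and tracking, on which that proof does not depend, are treated in Sec.~\ref{sec:stab}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Spaces, operators and norms}
Let $\Z$ be a real Hilbert space; in \cite{png21}, $\Z=\lin_2([0,L],\R^n)$. We write $\|\cdot\|$ for the norm of $\Z$ and for operator norms, $|\cdot|$ for the Euclidean norm, and $\lin(X,Y)$ for the bounded operators from $X$ to $Y$. For a continuous $\Z$-valued function $z$, let $\|z\|_{\W,t}=\sup_{0\leq s\leq t}\|z(s)\|$ and $\|z\|_{\W}=\sup_{s\geq0}\|z(s)\|$.

Let $\opA_m$ generate an exponentially stable $C_0$ semigroup $\opT(t)$ on $\Z$, and let $M=\sup_{t\geq0}\|\opT(t)\|$. Solutions are understood in the mild sense, which includes classical solutions. Thus, for continuous $d$, a solution of $\dot z=\opA_mz+d$ is a continuous function satisfying
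\begin{equation}\label{eq:voc}
z(t)=\opT(t-s)z(s)+\int_s^t\opT(t-\xi)d(\xi)\,d\xi,\qquad 0\leq s\leq t.
\end{equation}
We use one result from semigroup theory: if $z(0)\in\dom(\opA_m)$ and $d$ is $C^1$, then the mild solution is classical \cite[Ch.~4, Corollary~2.5]{pazbook}.

Fix $\nu_\alpha,\epsilon>0$ and let $\pi(\theta)=(\theta^2-\nu_\alpha^2)/(\epsilon\nu_\alpha^2)$. The scalar projection operator \cite{lav11} is
$$
\Proj(\theta,\eta)=\begin{cases}(1-\pi(\theta))\,\eta&\text{if }|\theta|>\nu_\alpha\text{ and }\theta\eta>0,\\ \eta&\text{otherwise.}\end{cases}
$$
It satisfies
\begin{equation}\label{eq:proj}
(\theta-\theta^\ast)\,\Proj(\theta,\eta)\leq(\theta-\theta^\ast)\,\eta\qquad\text{whenever }|\theta^\ast|\leq\nu_\alpha.
\end{equation}
Indeed, in the first case $\pi(\theta)>0$ and the numbers $\theta-\theta^\ast$, $\theta$ and $\eta$ have the same sign. In the second case equality holds.

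\subsection{The Lyapunov inequality}
\begin{assm}\label{assm:lyap}
The operator $\opP\in\lin(\Z,\Z)$ is self-adjoint, $\opP\geq0$, and there is $q>0$ such that
\begin{equation}\label{eq:lyap}
2\langle\opP z,\opA_mz\rangle\leq-q\|z\|^2\qquad\forall\,z\in\dom(\opA_m).
\end{equation}
\end{assm}
Coercivity of $\opP$ is not required. In \cite[Assumption~1]{png21} the right side of \eqref{eq:lyap} is $-\langle z,\opQ z\rangle$, with $\opQ$ positive, self-adjoint and boundedly invertible. That assumption implies ours with $q=1/\|\opQ^{-1}\|$. The next lemma is the integrated form of \eqref{eq:lyap}.

\begin{lem}\label{lem:mild}
Let Assumption~\ref{assm:lyap} hold, let $d$ be continuous, and let $\dot z=\opA_mz+d$ with $z(0)=0$. Then, for $0\leq s\leq t$,
$$
\langle\opP z(t),z(t)\rangle+q\int_s^t\|z\|^2\,d\xi\leq\langle\opP z(s),z(s)\rangle+2\int_s^t\langle\opP z,d\rangle\,d\xi.
$$
\end{lem}
\begin{pf}
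If $d$ is $C^1$, then $z$ is classical, and we integrate $\frac{d}{dt}\langle\opP z,z\rangle\leq-q\|z\|^2+2\langle\opP z,d\rangle$. In general, approximate $d$ uniformly on $[0,t]$ by $C^1$ functions. The solutions converge uniformly by \eqref{eq:voc}, so the inequality passes to the limit.
\end{pf}

\section{Problem Formulation}\label{sec:pf}
The plant is
\begin{equation}\label{eq:plant}
\dot w=\opA w+\opB u+\alpha f(w),\qquad y=\opC w,\qquad w(0)=w_0\in\Z,
\end{equation}
with $\opB\in\lin(\R,\Z)$ and $\opC\in\lin(\Z,\R)$. The state $w$ is measured, and $y$ should track a reference $r\in\lin_\infty$. For $\theta\in\R^n$ we write
$$
\theta f(w)=\sum_{i=1}^n\theta_if_i(w),\qquad\|f(w)\|=\max_{|\theta|=1}\|\theta f(w)\|,
$$
where $f_i(w)\in\Z$ is the vector denoted by $f(w)e_i$ in \cite{png21}.

\begin{assm}\label{assm:plant}
The maps $f_i:\Z\to\Z$ are known and $C^1$. The unknown vector $\alpha\in\R^n$ is constant, with $|\alpha_i|\leq\nu_\alpha$ for all $i$. There is $\opK\in\lin(\Z,\R)$ such that $\opA_m=\opA-\opB\opK$ generates an exponentially stable semigroup $\opT(t)$.
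\end{assm}

\section{Control Design}\label{sec:design}
We use the controller of \cite{png21} unchanged. With $H_A$ a Hurwitz matrix, the control signal is
\begin{equation}\label{eq:u}
u=-\opK w-H_Cp,\qquad\dot p=H_Ap+H_B\sigma,\qquad\sigma=r-\hat y_p,\qquad p(0)=p_0.
\end{equation}
The observer has a particular and a homogeneous half, and the adaptive law has gain $\gamma>0$:
\begin{align}
\dot{\hat w}_p&=\opA_m\hat w_p+\hat\alpha f(w),\qquad\hat y_p=\opC\hat w_p,\qquad\hat w_p(0)=0,\label{eq:op}\\
\dot{\hat w}_h&=\opA_m\hat w_h-\opB H_Cp,\qquad\hat y_h=\opC\hat w_h,\qquad\hat w_h(0)=w_0,\label{eq:oh}\\
\dot{\hat\alpha}_i&=\gamma\,\Proj\big(\hat\alpha_i,-\langle\opP\tw,f_i(w)\rangle\big),\qquad\tw=\hat w_p+\hat w_h-w.\label{eq:law}
\end{align}
We call \eqref{eq:plant}--\eqref{eq:law} the closed-loop system. Let $\ta=\hat\alpha-\alpha$ and $a=|\ta(0)|$. The initial estimate $\hat\alpha(0)$, and hence $a$, is fixed independently of $\gamma$. Subtracting the plant from the sum of \eqref{eq:op} and \eqref{eq:oh} gives
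\begin{equation}\label{eq:err}
\dot{\tw}=\opA_m\tw+\ta f(w),\qquad\ty=\opC\tw,\qquad\tw(0)=0.
\end{equation}

\section{Observer Error Regulation}\label{sec:obs}
\subsection{The general case}
\begin{thm}\label{thm:main}
Let Assumptions~\ref{assm:lyap} and \ref{assm:plant} hold, and consider a solution of the closed-loop system on $[0,\tau)$, where $0<\tau\leq\infty$.
\begin{enumerate}
\item[(i)] For all $t<\tau$,
$$
|\ta(t)|\leq a,\qquad\|\opP^{1/2}\tw(t)\|\leq\frac{a}{\sqrt\gamma},\qquad\int_0^t|\ty|^2\,d\xi\leq\frac{\|\opC\|^2a^2}{q\gamma}.
$$
\item[(ii)] Suppose that $\|f(w(t))\|\leq\nu_f$ for all $t<\tau$. Then
\begin{equation}\label{eq:transient}
\|\tw(t)\|\leq Ma\,(q^{-1/2}+\nu_f)\,\gamma^{-1/3}\qquad\forall\,t<\tau.
\end{equation}
If in addition $\tau=\infty$, then $\|\tw(t)\|\to0$ and $\ty(t)\to0$ as $t\to\infty$.
\item[(iii)] If $\tau=\infty$, then \eqref{eq:almost} holds even if $f(w)$ is unbounded.
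\end{enumerate}
\end{thm}
\begin{pf}
(i) Let $V=\langle\opP\tw,\tw\rangle+|\ta|^2/\gamma$, so that $V\geq0$ and $V(0)=a^2/\gamma$. By \eqref{eq:proj} and \eqref{eq:law},
$$
\frac{d}{dt}\frac{|\ta|^2}{\gamma}\leq-2\langle\opP\tw,\ta f(w)\rangle.
$$
Integrate this over $[s,t]$ and add the inequality of Lemma~\ref{lem:mild} for \eqref{eq:err}. The cross terms cancel, leaving
\begin{equation}\label{eq:energy}
V(t)+q\int_s^t\|\tw\|^2\,d\xi\leq V(s),\qquad0\leq s\leq t<\tau.
\end{equation}
Taking $s=0$ gives all three bounds.

(ii) Fix $\Delta>0$ and set $V(t)=V(0)$ for $t<0$. Given $t\in[0,\tau)$, let $s$ minimize $\|\tw\|$ over $[\max(t-\Delta,0),\,t]$. Then
$$
q\Delta\|\tw(s)\|^2\leq V(t-\Delta)-V(t).
$$
This follows from \eqref{eq:energy} if $t\geq\Delta$, and from $\tw(0)=0$ otherwise. Now apply \eqref{eq:voc} to \eqref{eq:err}, starting at time $s$. Since $\|\ta f(w)\|\leq a\nu_f$,
\begin{equation}\label{eq:key}
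\|\tw(t)\|\leq M\sqrt{\frac{V(t-\Delta)-V(t)}{q\Delta}}+Ma\nu_f\Delta.
\end{equation}
The numerator is at most $a^2/\gamma$, and the choice $\Delta=\gamma^{-1/3}$ gives \eqref{eq:transient}. If $\tau=\infty$, the numerator tends to zero, because $V$ is nonincreasing and nonnegative. Hence $\limsup_{t\to\infty}\|\tw(t)\|\leq Ma\nu_f\Delta$ for every $\Delta>0$. Thus $\tw\to0$, and so $\ty=\opC\tw\to0$.

(iii) For $b>0$, monotone convergence and the substitution $t=kx$ in each term give
$$
\int_b^\infty\sum_{k\geq1}|\ty(kx)|^2\,\frac{dx}{x}=\int_0^\infty\frac{\lfloor t/b\rfloor}{t}\,|\ty(t)|^2\,dt\leq\frac1b\int_0^\infty|\ty(t)|^2\,dt<\infty.
$$
So the series converges, and its terms tend to zero, for almost every $x>b$. Let $b=1,\frac12,\frac13,\dots$
\end{pf}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains \cite[Theorem~3]{png21}. The first assertion there is part of (i). The second assertion is \eqref{eq:almost}, under the hypothesis that $w$ is bounded. In \cite[Lemma~3]{png21}, $f$ is taken to be bounded on bounded sets, and then (ii) gives a stronger conclusion. In infinite dimensions that property does not follow from $f\in C^1$, and it is listed as a hypothesis in \cite[Assumption~2]{par20}. Part (iii) is included only so that we need not rely on it. The fact that square integrability implies \eqref{eq:almost} is from \cite[Theorem~1]{les10}, and we have checked it by the familiar device of integrating the series.
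\end{remark}

\subsection{The coercive and KYP cases}
The special cases treated separately in \cite{png21} can be read off from (i). If $\langle\opP z,z\rangle\geq c\|z\|^2$ for some $c>0$ and all $z$, then $\|\tw(t)\|\leq a/\sqrt{c\gamma}$. The next statement is \cite[Theorem~2]{png21}, with explicit constants and without the hypothesis that $w$ is bounded.

\begin{cor}\label{cor:kyp}
Let Assumption~\ref{assm:plant} hold. Suppose that the bounded self-adjoint operator $\opP\geq0$ in \eqref{eq:law} satisfies, for all $z\in\dom(\opA_m)$,
$$
\opA_m^\ast\opP z+\opP\opA_mz=-\opF^\ast\opF z-\opQ z,\qquad\opE\opP z=\opC z,\qquad\langle z,\opQ z\rangle\geq\epsilon_Q\|z\|^2,
$$
where $\opF\in\lin(\dom(\opA_m),\Z)$, $\opQ:\dom(\opA_m)\to\Z$, $\opE\in\lin(\Z,\R)$ and $\epsilon_Q>0$. Then, as long as the solution exists,
$$
\|\opP^{1/2}\tw(t)\|\leq\frac{a}{\sqrt\gamma},\qquad|\ty(t)|\leq\|\opE\opP^{1/2}\|\,\frac{a}{\sqrt\gamma}.
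$$
\end{cor}
\begin{pf}
Pairing the first equation with $z$ gives \eqref{eq:lyap} with $q=\epsilon_Q$, so Theorem~\ref{thm:main}(i) applies. Since $\dom(\opA_m)$ is dense, $\opC=(\opE\opP^{1/2})\opP^{1/2}$ on all of $\Z$.
\end{pf}

\section{Performance and Stability}\label{sec:stab}
\subsection{Stability}
The bound $\nu_f$ in Theorem~\ref{thm:main}(ii) can be secured by the small gain argument of \cite{nat14,par18}, whose conclusion is recalled without proof in \cite[Theorem~4]{png21}. We include that argument for completeness.

Suppose that $\|w_0\|<\rho_0$ and that, for some $\rho_w>0$ and $\nu_1,\nu_2\geq0$,
\begin{equation}\label{eq:growth}
\|f(z)\|\leq\nu_1\|z\|+\nu_2\qquad\text{whenever }\|z\|\leq\rho_w.
\end{equation}
Let $g\leq\int_0^\infty\|\opT(t)\|\,dt$ be the norm of convolution with $\opT$ with respect to $\|\cdot\|_{\W}$. If $\|w\|_{\W,t}\leq\rho_w$, then \eqref{eq:op} and the bound $|\hat\alpha|\leq|\alpha|+a$ give $|\hat y_p|\leq\kappa(\nu_1\|w\|_{\W,t}+\nu_2)$ on $[0,t]$, where $\kappa=\|\opC\|g(|\alpha|+a)$. By \eqref{eq:u}, for such $t$,
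\begin{equation}\label{eq:ur}
\sup_{s\leq t}|H_Cp(s)|\leq\delta_{0w}\|w\|_{\W,t}+\delta_{0r}\|r\|_{\lin_\infty}+\delta_{0u},
\end{equation}
where
$$
\delta_{0r}=\int_0^\infty|H_Ce^{H_As}H_B|\,ds,\qquad\delta_{0w}=\delta_{0r}\kappa\nu_1,\qquad\delta_{0u}=\delta_{0r}\kappa\nu_2+\sup_{s\geq0}|H_Ce^{H_As}p_0|.
$$
Any other nonnegative constants for which \eqref{eq:ur} holds may be used below.

\begin{assm}[Small-gain condition]\label{assm:sg}
We have $\|w_0\|<\rho_0$, the bound \eqref{eq:growth}, and $c_0+c_1\rho_w<\rho_w$, where
$$
c_0=M\rho_0+g\big(|\alpha|\nu_2+\|\opB\|(\delta_{0r}\|r\|_{\lin_\infty}+\delta_{0u})\big),\qquad c_1=g\big(|\alpha|\nu_1+\|\opB\|\delta_{0w}\big).
$$
\end{assm}
The inequality is equivalent to $c_1<1$ and $c_0/(1-c_1)<\rho_w$. It corresponds to \cite[Assumption~5]{png21}, but we have written out three things which the printed formula there omits: the positivity of the denominator, the factor $|\alpha|$ on $\nu_1,\nu_2$, and the factor $\|\opB\|$ on $\delta_{0r},\delta_{0u}$.

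\begin{prop}\label{prop:stab}
Under Assumptions~\ref{assm:lyap}--\ref{assm:sg}, the closed-loop system has a unique solution on $[0,\infty)$, all its states and the control input are bounded, and $\|w\|_{\W}<\rho_w$.
\end{prop}
\begin{pf}
Apart from the terms containing $\opA_m$, the right side of the closed-loop system is locally Lipschitz in $(w,\hat w_p,\hat w_h,p,\hat\alpha)$. The contraction principle therefore gives a unique maximal solution, on $[0,\tau)$ say. Initially $\|w_0\|<c_0<\rho_w$. While $\|w\|_{\W,t}\leq\rho_w$, equations \eqref{eq:voc}, \eqref{eq:growth} and \eqref{eq:ur} give
$$
\|w(t)\|\leq c_0+c_1\rho_w<\rho_w.
$$
By continuity, this holds on all of $[0,\tau)$. Hence $f(w)$ is bounded, and $\hat\alpha$ is bounded by Theorem~\ref{thm:main}(i). Exponential stability then bounds $\hat w_p$, $p$ and $\hat w_h$ in turn, and with them $u$ and all the forcing terms. If $\tau$ were finite, \eqref{eq:voc} and dominated convergence would give the solution a limit at $\tau$, from which it could be continued. Thus $\tau=\infty$.
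\end{pf}

\subsection{Reference signal tracking}
Under Assumptions~\ref{assm:lyap}--\ref{assm:sg}, Theorem~\ref{thm:main}(ii) applies with $\tau=\infty$ and $\nu_f=\nu_1\rho_w+\nu_2$. With the explicit constants in \eqref{eq:ur}, neither Assumption~\ref{assm:sg} nor $\nu_f$ depends on $\gamma$. The definitions of $\sigma$ and $\ty$ give
$$
y-r=(\hat y_h-\sigma)-\ty.
$$
The tracking error of the plant therefore differs from that of the homogeneous half by at most $\|\opC\|Ma(q^{-1/2}+\nu_f)\gamma^{-1/3}$ at all times, and the difference tends to zero. In particular, $y-r\to0$ if and only if $\hat y_h-\sigma\to0$.

\section{Conclusion}
We derived both non-coercive observer error theorems of \cite{png21} from the energy inequality \eqref{eq:energy}. When the nonlinearity is bounded along the solution, restarting the error equation at the best instant of a short window also gives norm convergence and a transient bound, without coercivity or KYP conditions. The proof uses the constancy of the unknown parameters, and we make no claim for parameters which vary in time.

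\end{document}
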